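# Revealing Only the Scores: Usefulness vs. Disclosure in Locally Private Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

Local differential privacy protects each voter, but it does not limit what the counter learns about the electorate. A mechanism deployed to estimate average scores may also reveal factions and correlations. This work asks which mechanisms reveal the average scores and nothing else, and how much accuracy that costs.

For every positional rule and privacy budget, we show that these mechanisms are exactly the post-processings of a mixed form of the additive mechanism of Wang et al. Their original mechanism, with the best subset size, has exactly the least mean squared error in this class.

We then allow the messages of $n$ voters to distinguish electorates with equal scores with advantage $\delta\le1/2$. For $d$ candidates, budget $n^{-1/2}\le\epsilon\le1$ and $N=n\epsilon^2/\delta\ge d^3$, we determine the optimal error of every rule up to universal constants. A new clipped additive mechanism attains it. Relative to privacy alone, the error grows by a factor $\Theta(1)$ for Borda, $\Theta(\ln^2\min\{\ln N,d\})$ for Nauru, $\Theta(\min\{\ln N,s,d/s\})$ for $s$-approval with $s\le d/2$, and $\Theta(\min\{\ln N,d/\ln d\})$ for the worst rule.

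## 1 Introduction

A positional voting rule gives a candidate $w_j$ points for each ballot that ranks it $j$-th. Wang et al. [1] studied the estimation of average scores under $\epsilon$-local differential privacy ($\epsilon$-LDP). They compared Laplace noise, weighted sampling, and an *additive mechanism*, which reports a set of $k$ candidates with probability affine in the set's total score. The affine form was chosen to obtain an unbiased estimator. It also has a second consequence, which is the subject of this paper.

### 1.1 Disclosure Beyond the Scores

Consider Borda voting, $w=(2,1,0)$, in two electorates:

- In the first, all six rankings are equally common.
- In the second, half the voters hold $A_1\succ A_2\succ A_3$ and half hold the reverse.

Both have average scores $(1,1,1)$. Under Laplace noise, the noisy scores of $A_1$ and $A_2$ have equal variance in the first electorate, and variances differing by $1$ in the second. With enough voters, the counter finds the two camps and the candidates that divide them, however small $\epsilon$ is.

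The additive mechanism with $k=1$ and $e^\epsilon=3$ reports a voter's first, second or third choice with probability $1/2$, $1/3$ or $1/6$. In both electorates a random voter's report is uniform, so no number of reports separates them.

Call a mechanism *score-only* if electorates with equal average scores always produce the same distribution of messages. Ballots collected in this way can tell the counter only the population statistic they were collected for.

### 1.2 Our Contributions

**I.** We characterize all score-only $\epsilon$-LDP mechanisms and find their exact optimal error, for every rule and every $\epsilon$ (Section 4).

**II.** We introduce the clipped additive mechanism. It is exactly unbiased, and its disclosure beyond the scores is at most a prescribed $\delta$ (Sections 5.1 and 5.2).

**III.** We prove a matching lower bound for every rule (Section 5.3). This is the main technical result. Table 1 lists its consequences.

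**IV.** We treat fixed profiles with shuffled messages, and extend the lower bound to biased and nonlinear estimators (Section 6).

**Table 1.** Order of the factor by which limiting disclosure increases the optimal error, for $\epsilon\le1$. The last column assumes $n\epsilon^2\ge1$ and $N=n\epsilon^2/\delta\ge d^3$.

| Rule | $\delta=0$ | $0<\delta\le1/2$ |
|---|---|---|
| Borda, plurality | $1$ | $1$ |
| Nauru ($w_j=1/j$) | $\ln^2d$ | $\ln^2\min\{\ln N,d\}$ |
| $s$-approval, $s\le d/2$ | $\min\{s,d/s\}$ | $\min\{\ln N,s,d/s\}$ |
| Worst rule | $d/\ln d$ | $\min\{\ln N,d/\ln d\}$ |

For example, take $\sqrt d$-approval with $N$ polynomial in $d$. Perfect concealment costs a factor $\sqrt d$. Inverse-polynomial disclosure costs only a factor $\ln d$, and that factor is necessary even for $\delta=1/2$.

## 2 Related Work

### 2.1 Secrecy in Voting Systems

Cryptographic voting has long recognized that anonymous ballots reveal more than the outcome. Shuffle-Sum [2] and tally-hiding systems such as Ordinos [3] address this through joint computation by several authorities. Here there is one untrusted counter and no computational assumption.

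Our requirement is also related to perfect privacy [4], where a release must be independent of a specified secret, and to distribution privacy [5], which obscures the input distribution. We must preserve one vector of population means and hide every other feature, for all populations at once.

### 2.2 Differential Privacy

The closest work is [1] and its journal follow-up [6], which gives the optimal order $d^4/(n\epsilon^2)$ for Borda. Later work treats private Kemeny aggregation [7] and the margins needed to identify a winner [8]. For mean estimation on a Euclidean ball, the hemisphere randomizer of Duchi, Jordan and Wainwright [9] has optimal order when $\epsilon\le1$, and Asi, Feldman and Talwar [10] found an exactly optimal randomizer. These results place no constraint on disclosure about the population.

Under plurality, average scores determine the distribution of scored votes, so our constraint is vacuous. In that case Section 4 reduces to known facts about staircase mechanisms [11, 12] and subset selection [13, 14]. Decomposing likelihoods into extreme rays is an idea from that literature.

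The appendices adapt three classical tools: the splitting argument of Hoffmann-Jørgensen [15], the estimation of moments through generating functions as in Latała [16], and a correlation inequality for matchings due to Heilmann and Lieb [17]. We prove the versions we use.

## 3 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L_p$ norm of a random variable. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

### 3.1 Positional Voting

There are $d\ge2$ candidates and a nonconstant score vector $w_1\ge\dots\ge w_d$. Translating all scores changes nothing essential, so we assume $\sum_jw_j=0$. Named rules are understood to be centered in this way.

The set $D$ of *scored votes* consists of the permutations of $w$. Let $V$ be uniform on $D$, and let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. By symmetry,
$$\mathbb EV=0,\qquad \mathbb E[VV^\top]=\sigma^2\Pi,\qquad \sigma^2=\frac{|w|^2}{d-1}.$$
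An *electorate* is a distribution $P$ on $D$. Its mean is denoted $\theta(P)$.

### 3.2 Aggregation Model

Each of $n$ voters independently sends a message $z\sim\mathcal M(v)$. The mechanism is $\epsilon$-LDP if
$$\Pr[\mathcal M(v)\in E]\le e^\epsilon\Pr[\mathcal M(v')\in E]$$
for all $v,v'\in D$ and all events $E$. Any public randomness drawn for a voter counts as part of the message.

The counter converts $z$ into a *private view* $Y(z)\in\mathbb R^d$ and averages the views. The mechanism is *unbiased* if $\mathbb E[Y\mid v]=v$ for all $v$.

### 3.3 Performance Metrics

**Usefulness.** The worst-case mean squared error of an unbiased mechanism is
$$\mathrm{err}=\frac1n\max_{v\in D}\mathbb E\big[|Y-v|^2\mid v\big].$$

**Disclosure.** Let $P\mathcal M$ be the law of the message of a voter drawn from $P$. Define
$$\mathrm{leak}_n=\sup_{\theta(P)=\theta(P')}\mathrm{TV}\big((P\mathcal M)^{\otimes n},(P'\mathcal M)^{\otimes n}\big).$$
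Thus score-only means $\mathrm{leak}_n=0$.

Let $\mathrm{opt}(\delta)$ be the infimum of $\mathrm{err}$ over unbiased $\epsilon$-LDP mechanisms with $\mathrm{leak}_n\le\delta$. The *price* of the constraint is $\mathrm{opt}(\delta)/\mathrm{opt}(1)$. Letting a mechanism read the full ranking does not help, because averaging over rankings with the same scored vote increases neither metric.

### 3.4 Likelihoods

For an $\epsilon$-LDP mechanism, let $\mu$ be the law of $\mathcal M(V)$, and let $f_z(v)$ be the density of $\mathcal M(v)$ with respect to $\mu$. For almost every $z$, we have $\mathbb Ef_z(V)=1$ and $\max f_z\le e^\epsilon\min f_z$. Put
$$a_z=\sigma^{-2}\,\mathbb E[Vf_z(V)]\in\mathbf 1^\perp,\qquad J=\int|a_z|^2\,d\mu .$$
Then $1+\langle a_z,v\rangle$ is the least-squares affine approximation of $f_z$. The first lemma is a Cramér–Rao bound.

**Lemma 1.** *Every unbiased $\epsilon$-LDP mechanism satisfies*
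$$n\cdot\mathrm{err}\ge\frac{(d-1)^2}{J}-|w|^2,\qquad \sigma^2J\le\sinh^2(\epsilon/2).$$
*In particular, $n\cdot\mathrm{err}\ge(d-1)^2/(2J)$ when $\epsilon\le1$.*

*Proof.* Unbiasedness gives $\int\langle Y(z),a_z\rangle\,d\mu=\sigma^{-2}\mathbb E|V|^2=d-1$. By Cauchy–Schwarz, $\int|Y|^2d\mu\ge(d-1)^2/J$. Also $n\cdot\mathrm{err}\ge\int|Y|^2d\mu-|w|^2$. This proves the first inequality.

With $m=\min f_z$,
$$\sigma^2|a_z|^2\le\operatorname{Var}f_z(V)\le(1-m)(e^\epsilon m-1)\le\sinh^2(\epsilon/2).$$
For $\epsilon\le1$ this implies $(d-1)^2/J\ge2|w|^2$. ∎

Write $\tau=\tanh(\epsilon/2)$. For $b\in\mathbb R^d$ with $|b|\le\tau$, the hemisphere randomizer $\mathcal H(b)$ of [9] outputs a unit vector $g$ with density $1+|b|\operatorname{sign}\langle g,b\rangle$ relative to the uniform law. It is $\epsilon$-LDP. Its mean is $\gamma b$, where $\gamma\ge(2d)^{-1/2}$ is the mean absolute coordinate of a uniform unit vector.

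Taking $b=\tau v/|w|$ and the view $|w|g/(\tau\gamma)$, and comparing with Lemma 1, gives the familiar baseline
$$\mathrm{opt}(1)\asymp\frac{d|w|^2}{n\epsilon^2}\qquad(\epsilon\le1).\tag{1}$$

The second lemma says that small disclosure forces nearly affine likelihoods. Write $f_z(P)=\sum_vP(v)f_z(v)$.

**Lemma 2.** *Suppose $\int(f_z(P)-f_z(P'))^2d\mu\le\eta$ whenever $\theta(P)=\theta(P')$. Then, for every $v\in D$,*
$$\int\big(f_z(v)-1-\langle a_z,v\rangle\big)^2d\mu\le d\eta .$$

*Proof.* Define a signed measure on $D$ by
$$\nu(u)=\Pr[V=u]\,\big(1+\langle u,v\rangle/\sigma^2\big).$$
It has mass $1$ and mean $v$, and $\sum_u\nu(u)f_z(u)=1+\langle a_z,v\rangle$. Cauchy–Schwarz gives $\sum_u|\nu(u)|\le(1+|v|^2/\sigma^2)^{1/2}=\sqrt d$.

The point mass at $v$ minus $\nu$ therefore equals $t(P-P')$ for electorates with equal means, where $0\le t\le(1+\sqrt d)/2\le\sqrt d$. Apply the hypothesis to $P,P'$. ∎

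## 4 Additive Mechanism

This section holds for every $\epsilon>0$.

### 4.1 Design

For $1\le k<d$, let $w^k_{\max}>0$ and $w^k_{\min}<0$ be the sums of the $k$ largest and the $k$ smallest scores. For a set $S$ of $k$ candidates, define
$$B_k=\frac{w^k_{\max}-e^\epsilon w^k_{\min}}{e^\epsilon-1},\qquad \ell_S(v)=1+\frac1{B_k}\sum_{j\in S}v_j .$$
The function $\ell_S$ is positive on $D$, and its maximum is $e^\epsilon$ times its minimum. Set $\ell_\varnothing=1$.

A *mixed additive mechanism* outputs a proper subset $S$ of the candidates with probability $\nu(S)\ell_S(v)$. Here $\nu$ is any distribution such that $\sum_S\nu(S)\ell_S\equiv1$ on $D$. Taking $\nu$ uniform on $k$-subsets gives the additive mechanism of [1].

**Theorem 3.** *An $\epsilon$-LDP mechanism is score-only if and only if it is a randomized post-processing of a mixed additive mechanism.*

*Proof.* Mixed additive mechanisms have probabilities affine in $v$. Hence they and their post-processings are score-only.

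Conversely, Lemma 2 with $\eta=0$ gives $f_z(v)=1+\langle a_z,v\rangle$ for almost every $z$. Fix such a $z$. For nonempty proper $S$, put
$$t_S=\Big(\min_{j\in S}a_{z,j}-\max_{j\notin S}a_{z,j}\Big)_+ .$$
The sets with $t_S>0$ form a chain, and $a_z=\sum_St_S\Pi\mathbf 1_S$.

One ranking puts every set of the chain at the top, and its reverse puts every set at the bottom. So the condition $\max f_z\le e^\epsilon\min f_z$ reads
$$1+\sum_St_Sw^{|S|}_{\max}\le e^\epsilon\Big(1+\sum_St_Sw^{|S|}_{\min}\Big).$$
Equivalently, $\sum_St_SB_{|S|}\le1$. Set $\lambda_S(z)=t_SB_{|S|}$ and give the remaining mass to $\varnothing$. Then $\lambda(z)$ is a probability vector and
$$f_z=\sum_S\lambda_S(z)\,\ell_S.\tag{2}$$

Let $\nu(S)=\int\lambda_S\,d\mu$. Integrating (2) gives $\sum_S\nu(S)\ell_S\equiv1$. Draw $S$ from this mixed additive mechanism, and then draw $z$ from $\lambda_S(z)\mu(dz)/\nu(S)$. By (2), the result has law $\mathcal M(v)$. ∎

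### 4.2 Usefulness Analyses

**Theorem 4.** *For every positional rule,*
$$\mathrm{opt}(0)=\frac1n\left(\min_{1\le k<d}\frac{d(d-1)^2B_k^2}{k(d-k)}-|w|^2\right).$$
*The additive mechanism with a minimizing $k$ attains this value.*

*Proof.* For $|S|=k$, the slope of $\ell_S$ is $a_S=\Pi\mathbf 1_S/B_k$. Its squared norm is $J_k=k(d-k)/(dB_k^2)$. By (2) and convexity, every score-only mechanism has $J\le\max_kJ_k$. Lemma 1 gives the lower bound.

For a uniform $k$-subset, $\mathbb Ea_S=0$ and $\mathbb E[a_Sa_S^\top]=J_k\Pi/(d-1)$. Hence $Y(S)=(d-1)a_S/J_k$, which is the estimator of [1], is unbiased under the additive mechanism. Its squared norm is always $(d-1)^2/J_k$, so equality holds. ∎

For Borda, $B_k=k(d-k)/(2\tau)$. Thus $k=1$ is optimal at every budget, and
$$n\cdot\mathrm{opt}(0)=\frac{d(d-1)^3}{4\tau^2}-\frac{d(d^2-1)}{12}.$$

### 4.3 Soundness Analyses

Wang et al. measure manipulation risk through the maximum $\ell_1$ norm of a view, its expected $\ell_1$ norm, and the $\ell_1$ diameter of the set of views.

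**Corollary 5.** *Every unbiased score-only $\epsilon$-LDP mechanism can be replaced by an unbiased mixed additive mechanism without increasing any of these three risks, or the expectation of any convex loss of the average view.*

*Proof.* In the construction of Theorem 3, report $S$ and use the view $\mathbb E[Y(z)\mid S]$. This is a function of $S$ alone, and it is unbiased. It lies in the closed convex hull of the original views, which bounds the maximum norm and the diameter. Jensen's inequality gives the other claims. ∎

## 5 Clipped Additive Mechanism

The additive mechanism must choose its slope to accommodate the most extreme subset, even when that subset is very unlikely to be drawn. Clipping the extremes permits a larger slope, at the cost of some disclosure.

Throughout this section,
$$0<\epsilon\le1,\qquad 0<\delta\le\tfrac12,\qquad n\epsilon^2\ge1,\qquad N=\frac{n\epsilon^2}{\delta}\ge d^3,\qquad p=2\Big\lceil\frac{\ln N}2\Big\rceil.\tag{3}$$

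### 5.1 Design

Let $c$ be a median of $w$, the intercept also used for weighted sampling in [1]. Put $x_j=|w_j-c|$. Take a uniform permutation $\pi$ and independent uniform signs $\xi_i$, and define
$$T_k=\sum_{i=1}^k\xi_ix_{\pi(i)},\qquad \omega_p=\min_{1\le k\le d}\frac{\|T_k\|_p}{\sqrt k}.$$

Fix a minimizing $k$ and let $L=e^2\|T_k\|_p$. Let $U$ be uniform on the vectors in $\{0,\pm1\}^d$ with exactly $k$ nonzero entries. Write $[t]$ for $t$ clipped to the interval $[-1,1]$, and set
$$h_u(v)=\frac{\langle u,v-c\mathbf 1\rangle}{L},\qquad r_u(v)=h_u(v)-[h_u(v)],\qquad b(v)=\tau\sqrt{d/k}\;\mathbb E[U\,r_U(v)].$$

For every $v$, the variable $h_U(v)$ has the law of $T_k/L$. Since $r_u^2\le|h_u|^p$, we have $\mathbb E\,r_U(v)^2\le e^{-2p}$. The variables $\sqrt{d/k}\,U_j$ are orthonormal, so Bessel's inequality gives
$$|b(v)|\le\tau\|r_U(v)\|_2\le\tau e^{-p}.\tag{4}$$

**Definition (clipped additive mechanism).** On input $v$, toss a fair coin and report it together with the following.

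- *Heads:* report $u$ with probability $\Pr[U=u]\,(1+\tau[h_u(v)])$. The view is $c\mathbf 1+\dfrac{2dL}{k\tau}\,u$.
- *Tails:* report $g\sim\mathcal H(b(v))$. The view is $c\mathbf 1+\dfrac{2L\sqrt{d/k}}{\tau\gamma}\,g$.

The probabilities in the first branch sum to one because $[h_u]$ is odd in $u$. The second branch cancels the bias caused by clipping.

**Lemma 6.** *The mechanism is $\epsilon$-LDP and unbiased, with $\mathrm{err}\le6e^4d^2\omega_p^2/(n\tau^2)$.*

*Proof.* Relative to the equal mixture of the two uniform laws, all message densities lie in $[1-\tau,1+\tau]$. The ratio of these endpoints is $e^\epsilon$.

Since $\mathbb E[UU^\top]=(k/d)I$,
$$\mathbb E[Y\mid v]-c\mathbf 1=\frac{dL}{k}\,\mathbb E\big(U\,[h_U(v)]+U\,r_U(v)\big)=v-c\mathbf 1 .$$
Finally, $\gamma^{-2}\le2d$ gives $\mathbb E[|Y-c\mathbf 1|^2\mid v]\le6d^2L^2/(k\tau^2)$, and this bounds the variance. ∎

### 5.2 Disclosure Analyses

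**Lemma 7.** *The mechanism has $\mathrm{leak}_n\le\delta$.*

*Proof.* By (4), the message density is an affine function of $v$ plus a remainder of $L_2$ norm at most $\tau e^{-p}$. If $\theta(P)=\theta(P')$, the affine parts cancel. All densities are at least $1-\tau\ge1/2$, so
$$\chi^2(P\mathcal M\,\|\,P'\mathcal M)\le8\tau^2e^{-2p}\le2\epsilon^2/N^2 .$$
Relative entropy is at most $\chi^2$ and adds over independent messages. Pinsker's inequality now gives $\mathrm{leak}_n\le\sqrt{n\epsilon^2}/N\le\delta$. ∎

### 5.3 Usefulness Analyses

No other mechanism improves on this error by more than a constant factor.

**Theorem 8.** *Under (3), every positional rule satisfies*
$$\mathrm{opt}(\delta)\asymp\frac{d^2\omega_p^2}{n\epsilon^2},\qquad \frac{\mathrm{opt}(\delta)}{\mathrm{opt}(1)}\asymp\frac{d\,\omega_p^2}{|w|^2}.$$
*For $\epsilon\le1$ and any $n$, the same holds with $\delta=0$ and $p=\infty$.*

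Privacy keeps $f_z$ close to $1$, while small disclosure keeps it close to $1+\langle a_z,\cdot\rangle$. Together they force $\langle a_z,V\rangle$ to have a very light tail. The next lemma, proved in Appendices A and B, turns this into a bound on $|a_z|$ in every direction.

**Lemma 9.** *Let $q\ge2$ be an even integer with $d^{1/q}\le e^5$.*

*(a) If $m$ is even and $q\le m\le15q$, then $\omega_m\lesssim\omega_q$.*

*(b) For all $a\in\mathbf 1^\perp$ and $t\ge0$,*
$$|a|^2\omega_q^2\lesssim t^2+100^q\,d\;\mathbb E\big(|\langle a,V\rangle|-t\big)_+^2 .$$

*Proof of Theorem 8.* Lemmas 6 and 7 give the upper bound.

Take any $\epsilon$-LDP mechanism with $\mathrm{leak}_n\le\delta$. For electorates with equal means, put
$$H^2=\int\Big(\sqrt{f_z(P)}-\sqrt{f_z(P')}\Big)^2d\mu.$$
The Hellinger affinity is multiplicative and is at least one minus the total variation distance. Thus $1-\delta\le(1-H^2/2)^n$, which gives $H^2\le4\delta/n$.

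Since $f_z\le e$, the hypothesis of Lemma 2 holds with $\eta=16e\delta/n\le44\epsilon^2/N$. Moreover $|f_z-1|\le e^\epsilon-1\le2\epsilon$. Therefore
$$\int\mathbb E\big(|\langle a_z,V\rangle|-2\epsilon\big)_+^2\,d\mu\le\frac{44\,d\,\epsilon^2}{N}.\tag{5}$$

Choose $q=2\lceil(\ln N)/30\rceil$. By (3),
$$d^{1/q}\le e^5,\qquad q\le p\le15q,\qquad 100^qd^2\le10^4N^{1/3}N^{2/3}=10^4N.$$
Apply Lemma 9(b) to $a_z$ with $t=2\epsilon$, integrate, and use (5). This gives $J\omega_q^2\lesssim\epsilon^2$. By Lemma 9(a),
$$J\lesssim\epsilon^2/\omega_p^2.\tag{6}$$
Lemma 1 yields the lower bound, and (1) yields the price.

For $\delta=0$, the lower bound follows by letting $\delta\downarrow0$. The condition $n\epsilon^2\ge1$ is immaterial here, because $n\cdot\mathrm{opt}(0)$ does not depend on $n$. For the upper bound, run the mechanism with $p=\infty$. Nothing is clipped and $b=0$, so it is score-only. ∎

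**Corollary 10.** *The prices are those listed in Table 1.*

Appendix C gives the calculation.

## 6 Discussion

### 6.1 Electorates vs. Fixed Profiles

Our definition samples voters from an electorate. Score-only mechanisms also protect a fixed list of votes, provided the messages are shuffled.

**Proposition 11.** *Let $\mathcal M$ be $\epsilon$-LDP with $\epsilon\le1/2$.*

*(a) If $\mathcal M$ is score-only, then any two profiles of $n$ votes with equal total scores produce shuffled messages within total variation distance $5(e^\epsilon-1)^2$, for every $n$.*

*(b) If $w$ is rational and $\mathcal M$ is not score-only, this distance tends to $1$ along some sequence of such pairs.*

*Proof.* (a) We use a theorem of Han and Niles-Weed [18, Theorem 1.2]. Suppose $n$ distributions have pairwise $\chi^2$ divergence at most $\kappa$, and one independent sample from each is shuffled. Then the result has $\chi^2$ divergence at most $10\sum_{l=2}^n\kappa^l$ from $n$ independent samples of their average.

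Here we may take $\kappa=(e^\epsilon-1)^2<1/2$. Both profiles have the same average message law. Each shuffled law is thus within total variation distance $\frac12\sqrt{20}\,\kappa$ of the same product law.

(b) The signed measures on $D$ with zero mass and zero mean have a rational basis. Hence two electorates with rational probabilities and equal means have different message laws. Realize them as profiles of equal size and replicate these profiles. The empirical frequency of a separating event distinguishes them, by the law of large numbers. ∎

### 6.2 Unbiased vs. Arbitrary Estimators

**Proposition 12.** *Assume (3) and $n\epsilon^2\ge d^4$. For any $\epsilon$-LDP mechanism with $\mathrm{leak}_n\le\delta$, every estimator of $\theta(P)$ from $n$ messages has worst-case mean squared error $\gtrsim d^2\omega_p^2/(n\epsilon^2)$.*

*Proof.* The proof of (6) did not use unbiasedness. For $\theta\in\mathbf 1^\perp$ with $|\theta|\le|w|/(d-1)$, consider the electorate
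$$P_\theta(v)=\Pr[V=v]\,\big(1+\langle\theta,v\rangle/\sigma^2\big).$$
It has mean $\theta$ and message density $1+\langle a_z,\theta\rangle\ge e^{-1}$. The Fisher information of one message therefore has trace at most $eJ$.

Put the product cosine-squared prior on a centered cube in $\mathbf 1^\perp$ of half-side $R=|w|(d-1)^{-3/2}$. Its information is $\pi^2/R^2$ per coordinate. The van Trees inequality [19] bounds the Bayes risk below by
$$\frac{(d-1)^2}{enJ+\pi^2(d-1)^4/|w|^2}.$$
By (6) and $\omega_p\le\max_jx_j\le2|w|$, the denominator is $\lesssim n\epsilon^2/\omega_p^2$. ∎

## 7 Conclusion

Up to mixing and post-processing, the additive mechanism is the only locally private way to reveal average scores and nothing else. Its accuracy is exactly optimal for that task. When some disclosure is tolerated, the optimal error is determined by one moment, of order $\ln(n\epsilon^2/\delta)$, of random signed subset sums.

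The results for $\delta>0$ assume (3), and their constants have not been optimized. Positive disclosure with large budgets or with $N<d^3$ remains open, as do interactive protocols.

## References

[1] S. Wang, J. Du, W. Yang, X. Diao, Z. Liu, Y. Nie, L. Huang, H. Xu. Aggregating votes with local differential privacy: usefulness, soundness vs. indistinguishability. arXiv:1908.04920, 2019.

[2] J. Benaloh, T. Moran, L. Naish, K. Ramchen, V. Teague. Shuffle-Sum: coercion-resistant verifiable tallying for STV voting. *IEEE Trans. Inf. Forensics Secur.*, 2009.

[3] R. Küsters, J. Liedtke, J. Müller, D. Rausch, A. Vogt. Ordinos: a verifiable tally-hiding e-voting system. *EuroS&P*, 2020.

[4] F. Calmon, A. Makhdoumi, M. Médard. Fundamental limits of perfect privacy. *ISIT*, 2015.

[5] Y. Kawamoto, T. Murakami. Local obfuscation mechanisms for hiding probability distributions. *ESORICS*, 2019.

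[6] S. Wang et al. Analyzing preference data with local privacy: optimal utility and enhanced robustness. *IEEE Trans. Knowl. Data Eng.*, 2023.

[7] D. Alabi, B. Ghazi, R. Kumar, P. Manurangsi. Private rank aggregation in central and local models. *AAAI*, 2022.

[8] Q. Hillebrand, P. Manurangsi, V. Suppakitpaisarn, P. Vajanopath. Decisive margins in differentially private voting. arXiv:2608.18772, 2026.

[9] J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 2018.

[10] H. Asi, V. Feldman, K. Talwar. Optimal algorithms for mean estimation under local differential privacy. *ICML*, 2022.

[11] P. Kairouz, S. Oh, P. Viswanath. Extremal mechanisms for local differential privacy. *JMLR*, 2016.

[12] S.-H. Nam, H.-Y. Park, S.-H. Lee. Optimal privacy-utility trade-offs in LDP: functional and geometric perspectives. arXiv:2605.02319, 2026.

[13] S. Wang et al. Mutual information optimally local private discrete distribution estimation. Preprint, 2016.

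[14] M. Ye, A. Barg. Optimal schemes for discrete distribution estimation under locally differential privacy. *IEEE Trans. Inf. Theory*, 2018.

[15] J. Hoffmann-Jørgensen. Sums of independent Banach space valued random variables. *Studia Math.*, 1974.

[16] R. Latała. Estimation of moments of sums of independent real random variables. *Ann. Probab.*, 1997.

[17] O. Heilmann, E. Lieb. Theory of monomer-dimer systems. *Comm. Math. Phys.*, 1972.

[18] Y. Han, J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, version of September 2024.

[19] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

## Appendices

### A. Signed Permutation Sums

For $y\in\mathbb R^d$, let $T_y=\sum_i\xi_iy_ix_{\pi(i)}$. We compare $\langle a,V\rangle$ with such a sum, control the growth of its moments, and then reduce to equal weights.

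**Lemma 13.** *For each $a\in\mathbf 1^\perp$ there is a $y$ with $|y|\ge|a|/12$ such that $\mathbb E\Phi(T_y)\le\mathbb E\Phi(\langle a,V\rangle)$ for every even convex $\Phi$.*

*Proof.* Sort $a$ in decreasing order. Put $i'=d+1-i$, $\Delta_i=a_i-a_{i'}$ and $h=\lceil d/4\rceil\le d/2$. If $m$ is a median of $a$, then
$$\sum_{i\le d/2}\Delta_i^2\ge|a-m\mathbf 1|^2\ge|a|^2.$$
The $\Delta_i$ are nonincreasing, so $\sum_{i\le h}\Delta_i^2\ge|a|^2/2$.

Swapping $V_i$ and $V_{i'}$ at random, independently for $i\le h$, preserves the law of $V$. So $\langle a,V\rangle$ has the law of $R+W$, where $R$ depends only on $V$ and
$$W=\frac12\sum_{i\le h}\xi_i\Delta_i|V_i-V_{i'}| .$$
We have $2\Phi(W)\le\Phi(R+W)+\Phi(R-W)$, and the last two terms have equal means. Hence $\mathbb E\Phi(W)\le\mathbb E\Phi(\langle a,V\rangle)$.

Condition on $V_1,\dots,V_h$, and suppose $V_i\ne c$. At least $d/2$ entries of $w$ lie at $c$ or on the side of $c$ opposite to $V_i$. At most $h-1<d/4$ of them have been used. Therefore
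$$\mathbb E\big[|V_i-V_{i'}|\mid V_1,\dots,V_h\big]\ge|V_i-c|/4 .$$

The function $\mathbb E_\xi\Phi(\sum_i\xi_i\beta_i)$ is convex in $\beta$ and nondecreasing in each $|\beta_i|$. Jensen's inequality now proves the claim, with $y_i=\Delta_i/8$ for $i\le h$ and $y_i=0$ otherwise. ∎

We next expand the moments of $T_y$. Give the cell $(i,j)$ the weight $\alpha_{ij}=|y_i|x_j$. Call a sequence of cells *admissible* if every cell in it occurs an even number of times and its distinct cells form a matching, meaning that no two share a row or column.

Let $M_m$ be the sum, over admissible sequences of length $m$, of the product of their weights times $d^{-r}$. Here $r$ is the number of distinct cells, and $M_0=1$. The moment $\mathbb ET_y^m$ is the same sum with $d^r$ replaced by $(d)_r=d(d-1)\cdots(d-r+1)$. Since $(d/e)^r\le(d)_r\le d^r$ and $r\le m/2$,
$$M_m\le\mathbb ET_y^m\le e^{m/2}M_m.\tag{7}$$

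**Lemma 14.** *Let $m\ge q\ge2$ be even, and let $A=\|T_y\|_q$. Then*
$$\mathbb ET_y^m\le d^{m/q-1}(5mA/q)^m.$$

*Proof.* Given an admissible sequence, group its positions by cell. Repeatedly merge two groups whose combined size is at most $q$. At the end, at most one group has size at most $q/2$, so there are at most $2m/q+1\le3m/q$ groups. Each group either has size at most $q$ or repeats a single cell.

There are at most $(3m/q)^m$ ways to label the positions by groups. Fix a labeling, and drop the constraints between different groups. Its contribution to $M_m$ is then at most a product with one factor per group.

A group of size $l\le q$ contributes at most $M_l\le A^l$. For larger groups, note that $\sum_{i,j}\alpha_{ij}^q/d\le M_q\le A^q$, and hence $\max\alpha_{ij}\le d^{1/q}A$. So a group of size $l>q$ contributes at most
$$\sum_{i,j}\alpha_{ij}^l/d\le d^{l/q-1}A^l .$$
The product is at most $d^{m/q-1}A^m$. Conclude using (7) and $3\sqrt e<5$. ∎

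**Lemma 15.** *If $q\ge2$ is even and $d^{1/q}\le e^5$, then $|y|\,\omega_q\lesssim\|T_y\|_q$.*

*Proof.* Assume $y\ne0$. Put $A=\|T_y\|_q$ and $\lambda=q/(10e^6A)$. By Lemma 14 and $m!\ge(m/e)^m$,
$$\mathbb Ee^{\lambda T_y}\le e^{\lambda A}+\sum_{m>q}2^{-m}\le e^q .$$

For a list $y'$ of row weights, of any length, define
$$Z(y')=\sum_{\text{matchings }F}\ \prod_{(i,j)\in F}\frac{\cosh(\lambda y'_ix_j)-1}{d}.$$
For lists of length at most $d$, padded with zeros, $Z(y')$ equals $\sum_m\lambda^mM_m/m!$ with $M_m$ computed for $y'$. So (7) gives
$$\mathbb Ee^{\lambda T_{y'}/\sqrt e}\le Z(y')\le\mathbb Ee^{\lambda T_{y'}}.\tag{8}$$

Adding rows cannot decrease $Z$. Moreover $\ln Z$ is submodular in the rows: for two additional rows $u,u'$,
$$Z(y',u,u')\,Z(y')\le Z(y',u)\,Z(y',u').\tag{9}$$
To see this, take a pair of matchings $(F_1,F_2)$ counted on the left, and follow the alternating path from $u'$, which may be empty. The path enters rows only along edges of $F_2$, so it avoids $u$. Exchanging the two matchings along it gives a pair counted on the right. This map is injective and preserves weights.

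Let $y^{-i}$ be $y$ without row $i$, and put $\phi_i=\ln Z(y)-\ln Z(y^{-i})\ge0$. By (9), telescoping and (8),
$$\sum_i\phi_i\le\ln Z(y)\le q.$$
Set $\beta_i=\phi_i/q+1/d$. Since $\sum_i\beta_i\le2$, some $i$ has $y_i^2\ge|y|^2\beta_i/2$. For this $i$, let $k=\lceil1/\beta_i\rceil$. Then
$$1\le k\le d,\qquad k\phi_i\le2q,\qquad ky_i^2\ge|y|^2/2.$$

Append $k$ copies of $y_i$ to $y^{-i}$. By (9), each copy raises $\ln Z$ by at most $\phi_i$. Deleting the rows of $y^{-i}$ then shows that the $k$ copies alone have $Z\le e^{3q}$.

By (8), the symmetric variable $X=\lambda|y_i|T_k/\sqrt e$ satisfies $\mathbb E\cosh X\le e^{3q}$. Hence $\mathbb EX^q\le q!\,e^{3q}$, and $\|T_k\|_q\lesssim A/|y_i|$. Dividing by $\sqrt k$ gives $\omega_q\lesssim A/|y|$. ∎

### B. Proof of Lemma 9

Part (a) is Lemma 14 applied to each $T_k$.

For (b), take $y$ from Lemma 13 and let $A=\|T_y\|_q$. By Lemma 15, $|a|\omega_q\lesssim A$. If $A\le4t$, we are done.

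Otherwise, Lemma 14 gives $\mathbb ET_y^{2q}\le100^qdA^{2q}$. The Paley–Zygmund inequality for $T_y^q$ yields
$$\Pr\big[|T_y|\ge A/2\big]\ge\frac{(1-2^{-q})^2}{100^qd}\ge\frac1{2\cdot100^qd}.$$
Apply Lemma 13 with $\Phi(s)=(|s|-t)_+^2$:
$$\mathbb E\big(|\langle a,V\rangle|-t\big)_+^2\ge\mathbb E\big(|T_y|-t\big)_+^2\ge\frac{A^2}{32\cdot100^qd}.\qquad∎$$

### C. Proof of Corollary 10

We have $|x|^2=|w|^2+dc^2$, and a median lies within one standard deviation of the mean. Thus $|x|\asymp|w|$. By Theorem 8, the price has the order of
$$\min_k\rho(k),\qquad \rho(k)=\frac{d\,\|T_k\|_p^2}{k|x|^2}.$$
Since $1\le\min_k\rho(k)\le\rho(1)\le d$, we may assume that $d$ exceeds a large constant. We treat finite $p$, where $p\asymp\ln N$ and $p\ge3\ln d$. The case $\delta=0$ follows by letting $p\to\infty$.

Sort $x$ in decreasing order and write $X_r=x_1+\dots+x_r$. We use four estimates.

**(i)** $\rho(k)\le dX_k^2/(k|x|^2)$ and $\rho(d)\le p$. These follow from $|T_k|\le X_k$ and Khintchine's inequality.

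**(ii)** If $x_s\ge1$, then $\|T_k\|_p^2\gtrsim(ks/d)\min\{k,s,p\}$. Indeed, for $r=\min\{k,s,p/2\}$,
$$M_{2r}\ge\binom kr\binom sr\frac{r!\,(2r)!}{(2d)^r}\ge\Big(\frac{2rks}{e^3d}\Big)^r,$$
and (7) applies.

**(iii)** If $r\le\min\{k,s\}$ and $r\ln(2ed/s)\lesssim p$, then $\|T_k\|_p\gtrsim rx_s$. With probability at least $\frac12(s/(2ed))^r$, each of the first $r$ terms is at least $x_s$ and the others have a nonnegative sum.

**(iv)** If $r\le k$ and $r\ln(2ed/k)\lesssim p$, then $\|T_k\|_p\gtrsim X_r$. With probability at least $\frac12(k/(2ed))^r$, the $r$ largest entries all occur with positive signs and the other terms have a nonnegative sum.

**Borda.** Here $x_1\le d$ and $|x|^2\asymp d^3$. So $\rho(1)\lesssim1$ by (i).

**Approval and plurality.** For $s\le d/2$, take $c$ to be the lower score, so that $x$ consists of $s$ ones followed by zeros. By (i), $\rho(1)\le d/s$ and $\rho(d)\le\min\{s,p\}$.

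If $k\ge\min\{s,p\}$, then (ii) gives $\rho(k)\gtrsim\min\{s,p\}$. Otherwise apply (iii) with $r=\min\{k,\lceil p/\ln(2ed/s)\rceil\}$, which gives $\rho(k)\gtrsim r^2d/(ks)$. The last expression is at least $d/s$ if $r=k$. If $r<k$, it is at least
$$\frac{p^2}{k}\cdot\frac{d/s}{\ln^2(2ed/s)}\gtrsim p .$$

**Nauru.** Take the score of rank $\lceil d/2\rceil$ as the median. Then $x_j\le1/j$ for all $j$, and $x_j\ge1/(2j)$ for $j\le d/4$. In particular $|x|\asymp1$. With $m=\min\{p,d\}$, Khintchine's inequality gives
$$\|T_d\|_p\le X_m+\Big(p\sum_{j>m}x_j^2\Big)^{1/2}\lesssim\ln m .$$

If $k\le d/\ln^2m$, then (iv) with $r=1$ gives $\rho(k)\gtrsim d/k\ge\ln^2m$. Otherwise (iv) applies with $r=\lceil\sqrt m\rceil$, and gives $\rho(k)\gtrsim X_r^2\gtrsim\ln^2m$.

**Worst rule.** Hardy's inequality $\sum_k(X_k/k)^2\le4|x|^2$ implies $\min_kX_k^2/k\le4|x|^2/\ln d$. By (i), every rule therefore has price $\lesssim t$, where $t=\min\{p,d/\ln d\}$.

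For the reverse bound, take the rule whose scores before centering are
$$x_j=\Big(\frac dj\Big)^{1/4}+\Big(\frac d{j\ln d}\Big)^{1/2}\quad(j\le d/2),\qquad x_j=0\quad(j>d/2).$$
Zero is a median, and $|x|^2\asymp d$. If $k\ge t$, then (ii) with $s=\lfloor d/2\rfloor$ gives $\rho(k)\gtrsim t$.

If $k<t$, apply (iii) with $r=k$ and $s=\max\{k,\lceil de^{-p/k}\rceil\}\le d/2$. This gives $\rho(k)\gtrsim kx_s^2$. When $s=k$, we have $kx_s^2\ge d/\ln d$. Otherwise $s\le2de^{-p/k}$, and $kx_s^2\ge ke^{p/(2k)}/\sqrt2\gtrsim p$. In both cases $\rho(k)\gtrsim t$. ∎
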